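# A Short Proof of the Mean-Square Analysis of Sparsity-Aware Subband Adaptive Filters

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yu, Zhao, de Lamare and Lu analyzed four sparsity-aware normalized subband adaptive filter (NSAF) algorithms under the independence assumption. They obtained moment recursions, step-size conditions, the steady-state mean-square deviation (MSD), and a criterion for the penalty to improve on NSAF. This note gives a short, self-contained proof of these results for stationary, nondegenerate inputs, which need not be Gaussian. Its central step is an identity with three nonnegative terms, which shows that the solution of a Lyapunov equation is positive definite. Mean-square stability, the MSD formula and the criterion all follow from this one matrix, with no companion-matrix test and no Perron–Frobenius theorem. As in the original, the steady-state formulas presuppose that the moments of the penalty term converge. The printed mean-square step-size bound is too large by a factor of two. We give a counterexample and prove the corrected bound, which is sharp for NSAF.

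## 1. Introduction

The NSAF algorithm of Lee and Gan [2] speeds up the identification of a system driven by colored input by normalizing the update separately in each subband. For a sparse system, one can add a zero-attracting term, as Chen, Gu and Hero did for the least mean square (LMS) algorithm [3] and Choi did for NSAF [4]. Yu, Zhao, de Lamare and Lu [1] introduced cheaper variants of Choi's two algorithms and analyzed all four together. Their main theoretical result is the chain of formulas [1, (18), (26), (42)–(49)], collected in Theorem 1 below.

The delicate part is mean-square stability. In [1], the second-moment recursion is vectorized, and an eigenvalue criterion of the type developed in [5], [6] is quoted. That criterion keeps the spectrum below $1$ by one condition, and above $-1$ by a second condition on a companion matrix of order $2M^2$, where $M$ is the filter length. The boundedness of a cross-moment between the error and the penalty is quoted separately. Di Lorenzo and Sayed [7] had earlier given a closely related analysis of sparse diffusion LMS for small step sizes.

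For recursions without a penalty, the second condition is known to be unnecessary. Défossez and Bach [8] showed this for LMS. Mulayoff and Michaeli [9] found the exact threshold for linearized stochastic gradient descent, whose random matrices, like those of NSAF, may have rank greater than one. Their proof rests on a Perron–Frobenius theorem for sums of Kronecker products. The same kind of theorem underlies the classical link between mean-square stability and positive solutions of Lyapunov equations [10], [11].

These routes begin by controlling a spectral radius. We instead solve the Lyapunov equation first and check the sign of its solution directly. The contributions are the following.

1) A single identity, (13), replaces the companion-matrix criterion and the Perron–Frobenius theorem. The proof needs no eigenvector of the second-moment operator, no estimate of the lower end of its spectrum, and no series expansion of its resolvent.

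2) The same matrix settles three points that [1] quotes or takes for granted: the boundedness of the cross-moment, the convergence of the error moments once the penalty moments converge, and the sign of the denominator in the improvement criterion.

3) The constant in the step-size bound [1, (43)] is corrected.

What is offered as new is the route. The threshold itself appears in [8], [9], and the choice of weighting matrix is standard in energy-conservation analyses [5], [6]. Testing an equation against the negative part of its solution is borrowed from the weak maximum principle [12, Ch. 8]. The further Gaussian and whiteness approximations that [1] uses for numerical evaluation are not part of the theorem (see Appendix A).

Throughout, $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^T\mathbf Y)$, and $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric matrices, $\mathbf X\succeq\mathbf Y$ means that $\mathbf X-\mathbf Y$ is positive semidefinite. Recall that $\langle\mathbf X,\mathbf Y\rangle\ge0$ when $\mathbf X,\mathbf Y\succeq\mathbf 0$. The symbols $\otimes$ and $\operatorname{vec}$ denote the Kronecker product and column stacking.

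Section 2 recalls the algorithms. Section 3 states and proves the theorem. Section 4 examines the step-size bound, and Section 5 concludes.

## 2. Sparsity-aware NSAF algorithms

Let $\mathbf w^o\in\mathbb R^M$ be the unknown vector. At iteration $k$, subband $i\in\{0,\dots,N-1\}$ supplies an input vector $\mathbf u_i(k)$ and a decimated desired sample $d_{i,D}(k)$. With step size $\mu>0$ and intensity parameter $\beta\ge0$, the update is

$$\mathbf w(k+1)=\mathbf w(k)+\mu\sum_{i=0}^{N-1}\frac{d_{i,D}(k)-\mathbf u_i^T(k)\mathbf w(k)}{\|\mathbf u_i(k)\|^2}\,\mathbf u_i(k)-\beta\,\mathbf P(k)f(\mathbf w(k)).\tag{1}$$

Put

$$\mathbf A(k)=\sum_{i=0}^{N-1}\frac{\mathbf u_i(k)\mathbf u_i^T(k)}{\|\mathbf u_i(k)\|^2},\qquad \mathbf G(k)=\mathbf I-\mu\mathbf A(k).\tag{2}$$

Table 1 lists the four algorithms. Setting $\beta=0$ gives NSAF.

Table 1. The four instances of (1), with $\varepsilon>0$.

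| Algorithm | $\mathbf P(k)$ | $m$-th entry of $f(\mathbf w)$ |
|---|---|---|
| $l_1$-NSAF | $\mathbf I-\mathbf A(k)$ | $\operatorname{sgn}(w_m)$ |
| $l_1$-RNSAF | $\mathbf I-\mathbf A(k)$ | $\operatorname{sgn}(w_m)/(\lvert w_m\rvert+\varepsilon)$ |
| $l_1$-qNSAF | $\mathbf I$ | $\operatorname{sgn}(w_m)$ |
| $l_1$-qRNSAF | $\mathbf I$ | $\operatorname{sgn}(w_m)/(\lvert w_m\rvert+\varepsilon)$ |

**Remark 1:** Since $\mathbf 0\preceq\mathbf A(k)\preceq N\mathbf I$, the matrices $\mathbf G(k)$ and $\mathbf P(k)$ are bounded symmetric functions of the current inputs. The only properties of $f$ used below are measurability and boundedness.

## 3. Performance analysis

We work in the model of [1].

**Assumption 1:** $d_{i,D}(k)=\mathbf u_i^T(k)\mathbf w^o+\eta_i(k)$. The noises $\eta_i(k)$ have mean zero and variance $\sigma_\eta^2/N$, and are uncorrelated across subbands.

**Assumption 2:** For each $k$, the noise vector $(\eta_i(k))_i$, the input family $(\mathbf u_i(k))_i$ and the weight vector $\mathbf w(k)$ are mutually independent.

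**Assumption 3:** The law of $(\mathbf u_i(k))_i$ does not depend on $k$. The moments $E\{\|\mathbf u_i(k)\|^{-2}\}$ and $E\{\|\mathbf w(0)\|^2\}$ are finite, and $\bar{\mathbf A}=E\{\mathbf A(k)\}$ is positive definite.

Assumption 1 is the subband model that [1] adopts for white noise and a paraunitary filter bank. Assumption 2 is the customary independence assumption. Assumption 3 is implicit in [1], where these moments are treated as finite, the input moments as constant, and $\bar{\mathbf A}$ as invertible. We drop the index $k$ from $\mathbf A,\mathbf G,\mathbf P,\mathbf u_i$ inside expectations.

Write $\tilde{\mathbf w}(k)=\mathbf w^o-\mathbf w(k)$ and $\mathbf f(k)=f(\mathbf w(k))$, and set

$$\mathbf\Phi(k)=E\{\tilde{\mathbf w}(k)\tilde{\mathbf w}^T(k)\},\quad \mathbf H(k)=E\{\tilde{\mathbf w}(k)\mathbf f^T(k)\},\quad \mathbf\Theta(k)=E\{\mathbf f(k)\mathbf f^T(k)\}.$$

Thus $\mathrm{MSD}(k)=\operatorname{tr}\mathbf\Phi(k)$. Define

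$$\mathcal T(\mathbf X)=E\{\mathbf G\mathbf X\mathbf G\},\qquad \mathbf D=\frac{\sigma_\eta^2}{N}\sum_{i=0}^{N-1}E\left\{\frac{\mathbf u_i\mathbf u_i^T}{\|\mathbf u_i\|^4}\right\},\tag{3}$$

$$\mathbf R(k)=\mu^2\mathbf D+\beta E\{\mathbf G\mathbf H(k)\mathbf P+\mathbf P\mathbf H^T(k)\mathbf G\}+\beta^2E\{\mathbf P\mathbf\Theta(k)\mathbf P\},\tag{4}$$

$$\mu^*=\frac1{\lambda_{\max}(\mathbf L^{-1}\mathbf\Psi)},\qquad \mathbf L=\bar{\mathbf A}\otimes\mathbf I+\mathbf I\otimes\bar{\mathbf A},\qquad \mathbf\Psi=E\{\mathbf A\otimes\mathbf A\}.\tag{5}$$

Here $\mathbf L$ is positive definite and $\mathbf\Psi$ is nonzero and positive semidefinite, so $0<\mu^*<\infty$. Because $\mathbf G$ is symmetric, the linear map $\mathcal T$ is self-adjoint, commutes with transposition, and preserves the order $\succeq$.

**Theorem 1** (after [1]). *Let Assumptions 1–3 hold for any algorithm in Table 1.*

*(a) Transient behavior. For every $\mu>0$,*

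$$E\{\tilde{\mathbf w}(k+1)\}=(\mathbf I-\mu\bar{\mathbf A})E\{\tilde{\mathbf w}(k)\}+\beta E\{\mathbf P\}E\{\mathbf f(k)\},\tag{6}$$

$$\mathbf\Phi(k+1)=\mathcal T(\mathbf\Phi(k))+\mathbf R(k).\tag{7}$$

*(b) Stability. For every $\beta\ge0$, the mean error is bounded if $\mu<2/\lambda_{\max}(\bar{\mathbf A})$, and $\mathrm{MSD}(k)$ is bounded if $\mu<\mu^*$.*

*(c) Steady state. If $\mu<2/\lambda_{\max}(\bar{\mathbf A})$ and $E\{\mathbf f(k)\}\to\bar{\mathbf f}$, then*

$$E\{\tilde{\mathbf w}(k)\}\to\frac\beta\mu\,\bar{\mathbf A}^{-1}E\{\mathbf P\}\,\bar{\mathbf f}.\tag{8}$$

*If $\mu<\mu^*$ and $\mathbf H(k),\mathbf\Theta(k)$ converge, then $\mathbf\Phi(k)$ converges to the unique solution of $\mathbf\Phi-\mathcal T(\mathbf\Phi)=\mathbf R(\infty)$, and*

$$\mathrm{MSD}(\infty)=\mu^2\langle\mathbf\Sigma,\mathbf D\rangle-a\beta+c\beta^2.\tag{9}$$

*Here $\mathbf\Sigma$ is the unique solution of $\mathbf\Sigma-\mathcal T(\mathbf\Sigma)=\mathbf I$, and*

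$$a=-2\langle\mathbf\Sigma,E\{\mathbf G\mathbf H(\infty)\mathbf P\}\rangle,\qquad c=\langle\mathbf\Sigma,E\{\mathbf P\mathbf\Theta(\infty)\mathbf P\}\rangle.\tag{10}$$

*(d) Improvement criterion. Under the hypotheses of (9), its first term is the steady-state MSD of NSAF. The penalized algorithm has a strictly smaller steady-state MSD if and only if $c>0$ and $0<\beta<\beta^*=a/c$.*

### 3.1 Transient behavior

By (1) and Assumption 1,

$$\tilde{\mathbf w}(k+1)=\big[\mathbf G(k)\tilde{\mathbf w}(k)+\beta\mathbf P(k)\mathbf f(k)\big]-\mu\sum_{i=0}^{N-1}\frac{\eta_i(k)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}.\tag{11}$$

All terms are square integrable, by induction on $k$. The noise sum has second moment $\mathbf D$. It has mean zero given the inputs and $\mathbf w(k)$, so it is uncorrelated with the bracket. Take the first and second moments of the bracket, averaging over $\mathbf w(k)$ and then over the inputs, as Assumption 2 permits. This gives (6) and (7), and proves (a).

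### 3.2 Stability conditions

**Lemma 1.** *If $0<\mu<\mu^*$, the map $\mathbf X\mapsto\mathbf X-\mathcal T(\mathbf X)$ is invertible, and the solution of $\mathbf\Sigma-\mathcal T(\mathbf\Sigma)=\mathbf I$ satisfies $\mathbf\Sigma\succeq\mathbf I$.*

*Proof.* The map equals $\mathbf X\mapsto\mu(\bar{\mathbf A}\mathbf X+\mathbf X\bar{\mathbf A})-\mu^2E\{\mathbf A\mathbf X\mathbf A\}$, so its matrix is $\mu(\mathbf L-\mu\mathbf\Psi)$. The hypothesis $\mu<\mu^*$ says exactly that this matrix is positive definite:

$$\langle\mathbf X,\mathbf X-\mathcal T(\mathbf X)\rangle>0\quad\text{for all }\mathbf X\ne\mathbf 0.\tag{12}$$

Hence the map is invertible. The solution $\mathbf\Sigma$ is symmetric, because $\mathbf\Sigma^T$ solves the same equation.

Split it by the signs of its eigenvalues as $\mathbf\Sigma=\mathbf\Sigma_+-\mathbf\Sigma_-$, with $\mathbf\Sigma_\pm\succeq\mathbf 0$ and $\mathbf\Sigma_-\mathbf\Sigma_+=\mathbf 0$. Pairing $\mathbf I+\mathcal T(\mathbf\Sigma)-\mathbf\Sigma=\mathbf 0$ with $\mathbf\Sigma_-$ gives

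$$\operatorname{tr}\mathbf\Sigma_-+\langle\mathbf\Sigma_-,\mathcal T(\mathbf\Sigma_+)\rangle+\langle\mathbf\Sigma_-,\mathbf\Sigma_--\mathcal T(\mathbf\Sigma_-)\rangle=0.\tag{13}$$

All three terms are nonnegative, the last by (12). Thus $\mathbf\Sigma_-=\mathbf 0$, and $\mathbf\Sigma=\mathbf I+\mathcal T(\mathbf\Sigma_+)\succeq\mathbf I$. ∎

Let $\mu<\mu^*$. On symmetric matrices, use the norm $|\mathbf X|=\|\mathbf\Sigma^{-1/2}\mathbf X\mathbf\Sigma^{-1/2}\|$, which is the least $t$ such that $-t\mathbf\Sigma\preceq\mathbf X\preceq t\mathbf\Sigma$. We have $\mathcal T(\mathbf\Sigma)=\mathbf\Sigma-\mathbf I\preceq q\mathbf\Sigma$ with $q=1-1/\|\mathbf\Sigma\|\in[0,1)$. Since $\mathcal T$ preserves order,

$$|\mathcal T(\mathbf X)|\le q\,|\mathbf X|.\tag{14}$$

As $f$ is bounded, so is $\mathbf\Theta(k)$, and Cauchy–Schwarz gives $\|\mathbf H(k)\|\le\sup\|f\|\,(\operatorname{tr}\mathbf\Phi(k))^{1/2}$. Put $t_k=|\mathbf\Phi(k)|$. By (4), (7) and (14), there is a constant $C$, independent of $k$, such that

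$$t_{k+1}\le qt_k+C\big(1+\sqrt{t_k}\big)\le\frac{1+q}{2}\,t_k+C+\frac{C^2}{2(1-q)}.$$

Therefore $t_k$ is bounded, and so are $\mathrm{MSD}(k)$ and $\mathbf H(k)$.

For the mean, $\mu<2/\lambda_{\max}(\bar{\mathbf A})$ gives $\|\mathbf I-\mu\bar{\mathbf A}\|<1$. Then (6) is a contraction with a bounded forcing term, so its solution is bounded. This proves (b).

### 3.3 Steady-state behavior

Let $\mu<\mu^*$, and let $\mathbf H(k)$ and $\mathbf\Theta(k)$ converge, so that $\mathbf R(k)\to\mathbf R(\infty)$. By Lemma 1, the equation $\mathbf\Phi-\mathcal T(\mathbf\Phi)=\mathbf R(\infty)$ has a unique solution, which is symmetric. From (7) and (14),

$$|\mathbf\Phi(k+1)-\mathbf\Phi|\le q\,|\mathbf\Phi(k)-\mathbf\Phi|+|\mathbf R(k)-\mathbf R(\infty)|.$$

Taking upper limits, which are finite by (b), shows that $\mathbf\Phi(k)\to\mathbf\Phi$. The same argument applied to (6) in the Euclidean norm gives (8). Since $\mathcal T$ is self-adjoint,

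$$\operatorname{tr}\mathbf\Phi=\langle\mathbf\Sigma-\mathcal T(\mathbf\Sigma),\mathbf\Phi\rangle=\langle\mathbf\Sigma,\mathbf\Phi-\mathcal T(\mathbf\Phi)\rangle=\langle\mathbf\Sigma,\mathbf R(\infty)\rangle.\tag{15}$$

Inserting (4) gives (9) and proves (c).

For NSAF, $\mathbf R(k)=\mu^2\mathbf D$ is constant, so the same argument gives the limit $\mu^2\langle\mathbf\Sigma,\mathbf D\rangle$. The penalty therefore helps exactly when $\beta(c\beta-a)<0$. By Assumption 2,

$$a=-2\lim_{k\to\infty}E\{(\mathbf P\mathbf f(k))^T\mathbf\Sigma\,\mathbf G\tilde{\mathbf w}(k)\},\qquad c=\lim_{k\to\infty}E\{(\mathbf P\mathbf f(k))^T\mathbf\Sigma\,\mathbf P\mathbf f(k)\}.$$

As $\mathbf\Sigma\succeq\mathbf I$, we have $c\ge0$. If $c=0$, then Cauchy–Schwarz and (b) give $a=0$, and there is no improvement. If $c>0$, the inequality is equivalent to $0<\beta<a/c$. This proves (d) and completes the proof of Theorem 1. ∎

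**Remark 2:** The limits $\mathbf H(\infty)$ and $\mathbf\Theta(\infty)$ depend on $\beta$. Thus (d), like [1, (49)], is an implicit condition on $\beta$. The existence of these limits is assumed in [1] and is not proved here. Without it, (15) still holds in time average for $\mu<\mu^*$. Indeed, pairing (7) with $\mathbf\Sigma$, summing, and using (b) gives

$$\frac1K\sum_{k<K}\big(\mathrm{MSD}(k)-\langle\mathbf\Sigma,\mathbf R(k)\rangle\big)=\frac{\langle\mathbf\Sigma,\mathbf\Phi(0)-\mathbf\Phi(K)\rangle}{K}=O(1/K).$$

## 4. Verification of the step-size bound

This section is not used in the proof. It explains why Theorem 1 is stated with the range $\mu<\mu^*$.

### 4.1 The printed bound

The condition printed as [1, (43)] is

$$0<\mu<\min\left\{\frac{2}{\lambda_{\max}(\mathbf L^{-1}\mathbf\Psi)},\ \frac{2}{\max\{\lambda(\mathbf\Xi)\in\mathbb R^+\}}\right\},\qquad \mathbf\Xi=\begin{bmatrix}\mathbf L/2&-\mathbf\Psi/2\\ \mathbf I&\mathbf 0\end{bmatrix}.\tag{16}$$

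In the criterion of [5], [6], both numerators are $1$. With that correction the range lies in $(0,\mu^*)$, so Theorem 1 covers it.

With numerators $2$, the condition does not ensure stability. Take $M=2$, $N=1$, and $\mathbf u_0(k)$ independent and uniform on $\{\pm1\}^2$. Then $\bar{\mathbf A}=\mathbf I/2$ and $\mathbf L=\mathbf I$, and the eigenvalues $\psi$ of $\mathbf\Psi$ are $0$ and $1/2$. Hence $\mu^*=2$. The eigenvalues of $\mathbf\Xi$ solve $\lambda^2-\lambda/2+\psi/2=0$, and the only positive real one is $1/2$. So (16) and the mean condition both allow every $\mu<4$.

For $\mu=3$, however, $\mathbf A^2=\mathbf A$ gives $E\{\mathbf G^2\}=\tfrac52\mathbf I$. The noise in (11) only adds to the MSD, and $\|\mathbf P\|\le1$, so the triangle inequality yields

$$\sqrt{\mathrm{MSD}(k+1)}\ge\sqrt{5/2}\,\sqrt{\mathrm{MSD}(k)}-\beta\sup\|f\|.$$

All four algorithms therefore diverge in mean square whenever $\sqrt{\mathrm{MSD}(0)}>2\beta\sup\|f\|$.

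### 4.2 Sharpness for NSAF

Let Assumptions 1–3 hold with $\sigma_\eta^2>0$, $\beta=0$ and $\mu\ge\mu^*$. Then (12) fails, so the self-adjoint map $\mathcal T$ has an eigenvalue $\lambda\ge1$, with an eigenmatrix $\mathbf X$ of norm $\|\mathbf X\|=1$. If $\mathbf\Pi$ is a product of $j$ independent copies of $\mathbf G$, then

$$1\le\|\mathcal T^j(\mathbf X)\|=\|E\{\mathbf\Pi\mathbf X\mathbf\Pi^T\}\|\le E\{\|\mathbf\Pi\|^2\}\le\operatorname{tr}\mathcal T^j(\mathbf I).$$

The matrix $\mathbf D$ has the same kernel as $\bar{\mathbf A}$, so it is positive definite. Iterating (7) gives

$$\mathrm{MSD}(k)\ge\mu^2\sum_{j<k}\operatorname{tr}\mathcal T^j(\mathbf D)\ge k\mu^2\lambda_{\min}(\mathbf D)\to\infty.$$

Thus, for every admissible input law and nonzero noise, $(0,\mu^*)$ is exactly the set of step sizes for which the MSD is bounded for all $\beta\ge0$.

## 5. Conclusions

Under Assumptions 1–3, the mean-square analysis of the sparsity-aware NSAF algorithms reduces to the positivity of one $M\times M$ matrix, which identity (13) establishes for all $\mu<\mu^*$. That matrix defines a norm in which the second-moment operator contracts. When the penalty moments converge, it also gives the steady-state MSD and the criterion for improvement over NSAF.

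## Appendix A: Correspondence with the vectorized formulas

The coefficient matrices of [1] are

$$\mathbf F_1=E\{\mathbf G\otimes\mathbf G\},\quad \mathbf F_2=E\{\mathbf P\otimes\mathbf G\},\quad \mathbf F_3=E\{\mathbf G\otimes\mathbf P\},\quad \mathbf F_4=E\{\mathbf P\otimes\mathbf P\}.$$

By the rule $\operatorname{vec}(\mathbf X\mathbf Z\mathbf Y)=(\mathbf Y^T\otimes\mathbf X)\operatorname{vec}\mathbf Z$, the symmetric matrix $\mathbf F_1$ represents $\mathcal T$, and

$$\operatorname{vec}\mathbf R=\mu^2\operatorname{vec}\mathbf D+\beta\mathbf F_2\operatorname{vec}\mathbf H+\beta\mathbf F_3\operatorname{vec}(\mathbf H^T)+\beta^2\mathbf F_4\operatorname{vec}\mathbf\Theta,$$

$$(\operatorname{vec}\mathbf\Sigma)^T=(\operatorname{vec}\mathbf I)^T(\mathbf I-\mathbf F_1)^{-1}.$$

The statements therefore match as in Table 2.

Table 2. Correspondence of results.

| This note | Equations of [1] |
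|---|---|
| (6), (7) | (18), (26) |
| Theorem 1(b) | (42), and (43) as corrected in Section 4.1 |
| (8) | (44), (45) |
| Limit of $\mathbf\Phi(k)$ | (46) |
| (9), with $\Delta=c\beta^2-a\beta$ | (47), (48) |
| Theorem 1(d) | (49) |

To draw numerical curves, [1, (29)–(41), (52)–(62)] adds Gaussian, separability and whiteness approximations for the moments in these formulas. Those approximations can be substituted into Theorem 1 unchanged. They are not used here, and no claim is made about their accuracy.
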